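\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\cp}{\mathbin{;}}
\newcommand{\lp}{\mathbin{\triangleright}}
\newcommand{\rp}{\mathbin{\triangleleft}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\slens}{\mathsf{SLens}}
\newcommand{\lrn}{\mathsf{Learn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Lenses, Learners and Two Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners model supervised learning algorithms, and symmetric lenses model pairs of systems kept in step with one another. A theorem of Fong and Johnson relates them by a faithful, identity-on-objects, symmetric monoidal functor. We give a short proof using two projections. Forgetting the value passed between two learners shows that composition is preserved, with no need to compute the composite lens. Forgetting a stored input gives faithfulness, which the original proof does not address. We also show that the printed statement needs two corrections. Faithfulness fails exactly for the empty learner on the empty input set, and the ambient collection of symmetric lenses, unlike the image of the functor, does not obey the category axioms.
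\end{abstract}

\section{Introduction}

A \emph{learner} \cite{FST19} from $A$ to $B$ holds a parameter in a set $P$, uses it to turn inputs into outputs, and, on being shown a desired output, revises both parameter and input. A \emph{symmetric lens} \cite{HPW11,JR17} from $A$ to $B$ holds a state that can be read and written from either side. Fong and Johnson observed that a learner gives a symmetric lens with states $P\times A$. Their main result \cite[Theorem 5.3]{FJ19} is that this defines a faithful, identity-on-objects, symmetric monoidal functor $F\colon\lrn\to\slens$.

The labour in their proof, which is the only one we know of, comes from the way symmetric lenses compose. A state of the composite is a pair of states agreeing on a middle value, and each write must be followed by a \emph{repair} that restores the agreement. Fong and Johnson first derive a formula for the composite \cite[Lemma 5.4]{FJ19}. For the left leg they compose constant complement lenses, and for the right leg they carry the repair through a seven-step calculation. They then split the answer into coordinates and match each against the composite learner.

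Our proof does without that lemma and that matching. The projection which forgets the middle value is defined on \emph{all} pairs of states, agreeing or not, and a repair does not change its value. So every repair can be deleted without being evaluated, and what remains is the definition of the composite learner. For faithfulness we turn an arbitrary span back into a learner. The round trip adds an unused copy of the input to the parameter, and a second projection forgets it.

The theorem as printed cannot be proved word for word, for two reasons. First, there are two classes of learners $\varnothing\to B$, according as $P$ is empty or not, and only one such symmetric lens. We prove that this is the only failure of faithfulness, so that it disappears if parameter sets are nonempty. Second, composition in $\slens$ is neither unital nor associative in general. We nevertheless keep the arrows, operations and equivalence relation of \cite{FJ19}, and prove for them every equation that the theorem asserts. The image of $F$ is then a symmetric monoidal category, and any symmetric monoidal category within $\slens$ that contains it can serve as codomain.

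Several ingredients come from earlier work. Treating update and request as a single Put is \cite[Lemma 5.1]{FJ19}. The resulting Kleisli-style description of composite learners is remarked on there, and is developed into a theory of parametric lenses by Cruttwell \emph{et al.}\ \cite{CG+22}. Capucci and Myers \cite{CM24} explain in general how composition of spans extends that of parametrised maps. That the middle value is redundant on agreeing pairs is noted in the proof of \cite[Lemma 5.4]{FJ19}; our saving comes from discarding it before the repair is made. Finally, our passage from spans to learners adapts the familiar device of using the head of a span as the complement of a symmetric lens; see \cite[Section 3.3]{AC+16}.

\subsubsection*{Terminology and notation}

All lenses are set-based. We write Puts as infix operations, and use the same symbols for the operations of every lens, since the argument shows which lens is meant. Composition, written $\cp$, is in diagrammatic order. We identify $(Q\times P)\times A$ with $Q\times(P\times A)$.

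\subsubsection*{Outline}

Sections~\ref{sec-asym}--\ref{sec-learn} recall the definitions, and Section~\ref{sec-main} contains the whole proof. Section~\ref{sec-disc}, on which the proof does not depend, describes the image of $F$ and gives the counterexamples to the category axioms.

\section{Asymmetric Lenses}\label{sec-asym}

\begin{definition}
An \define{asymmetric lens} $S\to B$ consists of a \define{Get} $g\colon S\to B$ and a \define{Put} $S\times B\to S$, written $(s,b)\mapsto s\rp b$. The \define{composite} of lenses $S\to B\to C$ has Get $s\mapsto g(gs)$ and Put $(s,c)\mapsto s\rp(gs\rp c)$.
\end{definition}

No laws are imposed, but three standard ones \cite{FG+07} will be mentioned:
\[
\text{PutGet: } g(s\rp b)=b,\qquad
\text{GetPut: } s\rp gs=s,\qquad
\text{PutPut: } (s\rp b)\rp b'=s\rp b'.
\]
A lens obeying the first two is \define{well-behaved}, and one obeying all three is \define{very well-behaved}.

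\begin{example}
The \define{constant complement} lens \cite{BS81} from $P\times A$ to $A$ reads and overwrites the second coordinate, leaving the first alone. It is very well-behaved.
\end{example}

\section{Symmetric Lenses}\label{sec-sym}

A \define{span} $S\colon A\to B$ is a set $S$, its \define{head}, with asymmetric lenses $A\leftarrow S\to B$, its left and right \define{legs}. We write $h$ for the left Get and mirror the notation for the left Put. Thus a span is a set with four operations
\[
hs\in A,\qquad gs\in B,\qquad a\lp s\in S,\qquad s\rp b\in S.
\]

\begin{definition}
A \define{quotient map} between spans $A\to B$ is a surjection $f$ of heads that preserves the four operations:
\[
h(fs)=hs,\qquad g(fs)=gs,\qquad f(a\lp s)=a\lp fs,\qquad f(s\rp b)=fs\rp b.
\]
Quotient maps generate an equivalence relation $\equiv$, whose classes are the \define{symmetric lenses}.
\end{definition}

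These are conditions (E) of \cite[Definition 3.1]{FJ19}. The left leg satisfies PutGet, that is $h(a\lp s)=a$, at both ends of a quotient map or at neither. From now on we consider only spans for which it does.

\begin{definition}\label{def-spancomp}
Let $S\colon A\to B$ and $T\colon B\to C$ be spans. Call $(s,t)\in S\times T$ \define{consistent} if $gs=ht$. The \define{repair} of an arbitrary pair is
\[
[s,t]=(s,\;gs\lp t),
\]
which is consistent by PutGet. The \define{composite} $S\cp T$ has the consistent pairs as its head, and
\begin{equation}\label{eq-span}
\begin{aligned}
h(s,t)&=hs, &\qquad a\lp(s,t)&=[a\lp s,\;t],\\
g(s,t)&=gt, & (s,t)\rp c&=[s\rp ht',\;t'],\quad\text{where } t'=t\rp c.
\end{aligned}
\end{equation}
\end{definition}

This is the composite of \cite[Definition 3.3]{FJ19}. There the two projections from the set of consistent pairs are made into lenses, by letting a new value $s'$ send $(s,t)$ to $[s',t]$ and a new value $t'$ send it to $[s\rp ht',t']$.\footnote{We follow the formula given in \cite{FJ19} and used in its proofs. The accompanying string diagram has $t$ in place of the last $t'$.} Composing these lenses with the outer legs substitutes $s'=a\lp s$ and $t'=t\rp c$, which gives \eqref{eq-span}.

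The \define{monoidal product} $S\otimes T$ of any two spans has head $S\times T$ and componentwise operations. A bijection $\alpha\colon A\to B$ gives a span with head $A$ and operations $ha=a$, $ga=\alpha a$, $a'\lp a=a'$ and $a\rp b=\alpha^{-1}b$. The \define{structure maps}, meaning the identities, associators, unitors and symmetries, are obtained in this way from those of the cartesian product of sets.

Both $\cp$ and $\otimes$ preserve PutGet on the left leg, and both respect $\equiv$. Indeed, if $f$ and $f'$ are quotient maps, then so is $f\times f'$ between the monoidal products. It also preserves and reflects consistency and commutes with repair, so it restricts to a quotient map between the composites.

\begin{definition}
We write $\slens$ for the sets and the symmetric lenses between them with PutGet on the left leg, equipped with $\cp$, $\otimes$ and the structure maps.
\end{definition}

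\section{Learners}\label{sec-learn}

\begin{definition}
A \define{learner} $L=(P,I,U,r)\colon A\to B$ has a set $P$ of \define{parameters} and \define{implementation}, \define{update} and \define{request} functions
\[
I\colon P\times A\to B,\qquad U\colon B\times P\times A\to P,\qquad r\colon B\times P\times A\to A.
\]
\end{definition}

We regard the three functions as an asymmetric lens $P\times A\to B$ by writing
\[
g(p,a)=I(p,a),\qquad (p,a)\rp b=\big(U(b,p,a),\,r(b,p,a)\big).
\]

\begin{definition}
A \define{quotient map} between learners $A\to B$ is a surjection $f\colon P\to P'$ such that $f\times\id_A$ preserves $g$ and $\rp$; that is,
\[
I'(fp,a)=I(p,a),\qquad U'(b,fp,a)=fU(b,p,a),\qquad r'(b,fp,a)=r(b,p,a).
\]
We again write $\equiv$ for the equivalence relation generated.
\end{definition}

These are conditions (E$'$) of \cite[Definition 4.4]{FJ19}.

\begin{definition}
The \define{composite} $L\cp M$ of $L=(P,I,U,r)\colon A\to B$ and $M=(Q,J,V,r')\colon B\to C$ has parameter set $Q\times P$. Given $c,q,p,a$, put $b=I(p,a)$, $q'=V(c,q,b)$ and $b'=r'(c,q,b)$. The implementation is then $J(q,b)$, the update is $(q',U(b',p,a))$, and the request is $r(b',p,a)$. With $s=(p,a)$, this reads
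\begin{equation}\label{eq-learn}
g(q,s)=g(q,gs),\qquad (q,s)\rp c=(q',\,s\rp b'),\quad\text{where }(q',b')=(q,gs)\rp c.
\end{equation}
\end{definition}

The \define{monoidal product} of two learners has the product parameter set, with $I$, $U$ and $r$ acting componentwise. A bijection $\alpha$ gives the learner with $P=\{*\}$, $I(*,a)=\alpha a$ and $r(b,*,a)=\alpha^{-1}b$, and this supplies the \define{structure maps}.

With these operations, sets and learners up to \emph{bijective} quotient maps form a symmetric monoidal category \cite[Proposition II.4]{FST19}. The product of two quotient maps is a quotient map between monoidal products and, by \eqref{eq-learn}, between composites. So the $\equiv$-classes also form a symmetric monoidal category, called $\lrn$. Those with nonempty parameter sets form a symmetric monoidal subcategory $\lrn_+$, which still has every set as an object.

\section{The Main Result}\label{sec-main}

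A learner $L\colon A\to B$ already has two of the four operations of a span on $P\times A$. Let $FL$ be the span obtained by adding the constant complement left leg,
\[
h(p,a)=a,\qquad a'\lp(p,a)=(p,a').
\]
This is the assignment of \cite[Theorem 5.3]{FJ19}.

\begin{theorem}\label{thm-main}
The assignment $F$ is an identity-on-objects strict symmetric monoidal functor $\lrn\to\slens$: it respects $\equiv$, and on classes it preserves composition, monoidal products and the structure maps, including identities. It is faithful on $\lrn_+$. Moreover, for arbitrary learners $L,L'\colon A\to B$,
\[
FL\equiv FL'\quad\text{if and only if}\quad L\equiv L'\ \text{ or }\ A=\varnothing.
\]
\end{theorem}

\begin{proof}
If $f$ is a quotient map of learners then $f\times\id_A$ is one of spans, so $F$ respects $\equiv$. The bijections $(*,a)\mapsto a$ and $((p,a),(q,c))\mapsto((p,q),(a,c))$ preserve the four operations by definition, so $F$ preserves structure maps and monoidal products.

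\medskip\noindent\emph{Composition: forget the middle value.}
Let $L\colon A\to B$ and $M\colon B\to C$ have parameter sets $P$ and $Q$. For all $s\in P\times A$ and $t=(q,b)\in Q\times B$, consistent or not, put $\varphi(s,t)=(q,s)$. A repair alters only $b$, so
\[
\varphi[s,t]=\varphi(s,t).
\]
The consistent pairs are those with $t=(q,gs)$, so $\varphi$ maps them onto the head of $F(L\cp M)$. For such a pair let $(q',b')=t\rp c$. Applying $\varphi$ to the Puts in \eqref{eq-span} and deleting the repairs gives
\begin{align*}
\varphi\big(a\lp(s,t)\big)&=(q,\,a\lp s)=a\lp(q,s),\\
\varphi\big((s,t)\rp c\big)&=(q',\,s\rp b')=(q,s)\rp c,
\end{align*}
the last step being \eqref{eq-learn}. Both $(s,t)$ and $(q,s)$ have left Get $hs$ and right Get $gt$. So $\varphi$ is a quotient map $FL\cp FM\to F(L\cp M)$.

\medskip\noindent\emph{Faithfulness: forget the stored input.}
For any span $S\colon A\to B$, let $RS$ be the learner with parameter set $S$ and
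\[
I_S(s,a)=g(a\lp s),\qquad U_S(b,s,a)=(a\lp s)\rp b,\qquad r_S(b,s,a)=h\big((a\lp s)\rp b\big).
\]
These formulas use only the four operations, so a quotient map $S\to S'$ is also a quotient map $RS\to RS'$. Hence $R$ respects $\equiv$. When $S=FL$ and $s=(p,a_0)$ we have $a\lp s=(p,a)$, and the three values are
\[
I(p,a),\qquad \big(U(b,p,a),\,r(b,p,a)\big),\qquad r(b,p,a).
\]
So $(p,a_0)\mapsto p$ is a quotient map $RFL\to L$ whenever it is surjective, as it is if $A\neq\varnothing$. In that case $FL\equiv FL'$ implies $L\equiv RFL\equiv RFL'\equiv L'$.

If $A=\varnothing$, the only span $A\to B$ is the empty one, so $FL=FL'$ always. A learner is then just a set $P$, and every surjection is a quotient map. Every nonempty $P$ surjects onto $\{*\}$, so $\lrn_+(\varnothing,B)$ has one element and $F$ is injective on it.
\end{proof}

Since $F$ is the identity on objects and preserves all the operations, its image is closed under them and inherits each symmetric monoidal category axiom from $\lrn$.

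\begin{remark}
The exception is unavoidable. No surjection joins an empty set to a nonempty one, so $\lrn(\varnothing,B)$ has two elements while $\slens(\varnothing,B)$ has one. No identity-on-objects assignment can be faithful there.
\end{remark}

\begin{remark}
The resemblance between the two kinds of quotient map does not by itself give faithfulness, because a zigzag from $FL$ to $FL'$ can pass through spans of quite another form. For instance, add to the head of $FL$ a counter that increases with each left Put. Forgetting the counter is a quotient map, but the new left leg fails GetPut if the head is nonempty. This is why $R$ is defined on all spans.
\end{remark}

\section{Discussion}\label{sec-disc}

Two matters remain: which symmetric lenses come from learners, and what goes wrong with composition beyond them.

\subsection{The image}

It is well known that very well-behaved lenses are essentially constant complement lenses \cite{FG+07,JRW10}. The construction $R$ gives the corresponding fact for spans directly.

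\begin{proposition}
A symmetric lens is in the image of $F$ if and only if it has a representative whose left leg is very well-behaved.
\end{proposition}

\begin{proof}
The left leg of $FL$ is very well-behaved. Conversely, suppose that of $S$ is, and define $e\colon FRS\to S$ by $e(s,a)=a\lp s$. This map preserves $g$ by definition, $h$ by PutGet, and $\lp$ by PutPut. GetPut says that $e(s',hs')=s'$ for all $s'$. So $e$ is surjective, and it preserves $\rp$ because $(s,a)\rp b=(s',hs')$ with $s'=e(s,a)\rp b$. Thus $FRS\equiv S$.
\end{proof}

On nonempty sets, therefore, $F$ is an isomorphism of symmetric monoidal categories from learners to these symmetric lenses, and its inverse is $R$.

\subsection{The category axioms}

It is stated without proof in \cite[Section 3]{FJ19} that all of $\slens$ is a category. The following examples show otherwise. To tell spans $S\colon A\to C$ apart we use the sets
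\[
O_c(S)=\{\,g(s\rp c)\mid s\in S\,\}\qquad(c\in C),
\]
which quotient maps leave unchanged. Let $B=\{0,1\}$.

\begin{example}[No left unit]
Let $S\colon\{*\}\to B$ have head $B$, with $gs=s$, $s\rp b=b$ and ${*}\lp s=0$. Its left leg satisfies PutGet trivially, and $O_1(S)=\{1\}$. For any span $W\colon\{*\}\to\{*\}$, each Put of $W\cp S$ ends with a repair, which sets the second component to $0$. So $O_1(W\cp S)\subseteq\{0\}$, and $W\cp S\not\equiv S$.
\end{example}

\begin{example}[No associativity]
For $i\in B$ let $X_i\colon B\to B$ have head $B$, with $hx=gx=x$, $b\lp x=b$ and $x\rp b=i$. Let $Z\colon B\to B\times B$ have head $B\times B$, with $gz=z$, $z\rp c=c$, $h(b,d)=b$ and
\[
b'\lp(b,d)=\begin{cases}(b,d)&\text{if }b'=b,\\ (b',1)&\text{otherwise.}\end{cases}
\]
Thus $d$ is a flag that is raised when a left Put changes $b$. Take $c=(0,0)$.

Every right Put of $X_0\cp X_1$ returns $[0,1]=(0,0)$. So putting $c$ into $(X_0\cp X_1)\cp Z$ returns $[(0,0),c]$, whose $Z$-component is $0\lp c=(0,0)$. On the other hand, putting $c$ into $X_1\cp Z$ returns $(1,1\lp c)$. So putting it into $X_0\cp(X_1\cp Z)$ returns $[0,(1,1\lp c)]$, whose $Z$-component is $0\lp(1\lp c)=(0,1)$. The two bracketings have different sets $O_c$, and so are inequivalent.
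\end{example}

In the second example $X_0$ and $X_1$ come from learners, and both legs of $Z$ are well-behaved. So no category with this composition and this equivalence contains both the learners and all spans of well-behaved lenses.

\section{Conclusion}

The left Put of a learner's span overwrites the input and leaves the parameter alone, and both halves of the Fong--Johnson theorem follow from this. It makes repairs invisible once the middle value is forgotten, which gives functoriality. It also makes a stored input irrelevant, which gives faithfulness in every case where faithfulness holds.

\begin{thebibliography}{HPW11}

\bibitem[AC+16]{AC+16}
Abou-Saleh, F., Cheney, J., Gibbons, J., McKinna, J. and Stevens, P. (2016)
Reflections on monadic lenses. arXiv:1601.02484.

\bibitem[BS81]{BS81}
Bancilhon, F. and Spyratos, N. (1981)
Update semantics of relational views.
\emph{ACM Trans. Database Syst.} \textbf{6}, 557--575.

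\bibitem[CM24]{CM24}
Capucci, M. and Myers, D. J. (2024)
Contextful arrows via wreath products. arXiv:2410.21889.

\bibitem[CG+22]{CG+22}
Cruttwell, G. S. H., Gavranovi\'c, B., Ghani, N., Wilson, P. and Zanasi, F. (2022)
Categorical foundations of gradient-based learning.
\emph{Programming Languages and Systems (ESOP 2022)}, 1--28. arXiv:2103.01931.

\bibitem[FJ19]{FJ19}
Fong, B. and Johnson, M. (2019)
Lenses and learners.
\emph{Bx 2019, CEUR Proceedings} \textbf{2355}, 16--29. arXiv:1903.03671.

\bibitem[FST19]{FST19}
Fong, B., Spivak, D. I. and Tuy\'eras, R. (2019)
Backprop as functor: a compositional perspective on supervised learning.
\emph{LICS 2019}. arXiv:1711.10455.

\bibitem[FG+07]{FG+07}
Foster, J., Greenwald, M., Moore, J., Pierce, B. and Schmitt, A. (2007)
Combinators for bidirectional tree transformations: a linguistic approach to the view-update problem.
\emph{ACM Trans. Program. Lang. Syst.} \textbf{29}.

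\bibitem[HPW11]{HPW11}
Hofmann, M., Pierce, B. and Wagner, D. (2011)
Symmetric lenses. \emph{POPL 2011}, 371--384.

\bibitem[JR17]{JR17}
Johnson, M. and Rosebrugh, R. (2017)
Symmetric delta lenses and spans of asymmetric delta lenses.
\emph{Journal of Object Technology} \textbf{16}, 2:1--32.

\bibitem[JRW10]{JRW10}
Johnson, M., Rosebrugh, R. and Wood, R. J. (2010)
Algebras and update strategies.
\emph{Journal of Universal Computer Science} \textbf{16}, 729--748.

\end{thebibliography}
\end{document}
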